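\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\estab}{\epsilon_{\mathrm{stab}}}

\numberwithin{equation}{section}

\title{Swap one step at a time:\\
A short proof that stochastic gradient descent is stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Hardt, Recht and Singer that the
stochastic gradient method is uniformly stable on bounded, Lipschitz, smooth,
non-convex losses. The proof consists of one telescoping sum and one integral.
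It needs no burn-in period, no conditional expectation and no recurrence for
the expected distance between iterates.

The resulting bound is slightly smaller than the original, and it holds for
every sampling rule under which each index is marginally uniform. The same sum
gives the convex and strongly convex bounds with their original constants. A
one-dimensional example shows that the non-convex rate cannot be improved in
general.
\end{abstract}

\section{Introduction}

A learning algorithm generalizes if replacing one training example has little
effect on the loss of its output. Hardt, Recht and Singer~\cite{HRS} proved
that the \emph{stochastic gradient method} (SGM) has this property even without
convexity. Their main theorem~\cite[Theorem~3.12]{HRS} concerns $L$-Lipschitz,
$\beta$-smooth losses with values in $[0,1]$. After $T$ steps on $n$ examples,
with non-increasing step sizes $\alpha_t\le c/t$, it bounds the uniform
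stability by
\begin{equation}\label{eq:hrs}
\frac{1+1/(\beta c)}{n-1}\,(2cL^2)^{\frac1{\beta c+1}}\,
T^{\frac{\beta c}{\beta c+1}}\,.
\end{equation}

The usual proof follows two runs on neighboring data sets and tracks the
expected distance between them. This alone gives the weaker rate
$T^{\beta c}/n$. To reach~\eqref{eq:hrs}, one conditions on the two runs
agreeing until a time $t_0$, bounds the probability that they do not, solves a
recurrence for the conditional expectation of their distance, and optimizes
over~$t_0$. We replace these four stages with one observation:
\begin{center}
\emph{The stability of SGM is at most $1/n$ times the sum, over all steps,\\
of the largest effect that altering that step alone can have on the final loss.}
\end{center}
No such effect exceeds the range of the loss, and this is enough to produce the
exponent in~\eqref{eq:hrs}.

\subsection{Our contributions}

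In Section~\ref{sec:iterative} we prove the observation for general iterative
algorithms (Lemma~\ref{lem:hybrid}). In Section~\ref{sec:sgm} we apply it to
SGM. The whole proof of~\eqref{eq:hrs} is that lemma, the triangle inequality
for one gradient step, and the two displays in the proof of
Theorem~\ref{thm:nonconvex}. We also recover the convex and strongly convex
stability theorems~\cite[Theorems~3.8--3.10]{HRS}, each by evaluating the same
sum. No result of~\cite{HRS} is assumed.

The shorter argument gives a little more. It replaces $n-1$ by $n$
in~\eqref{eq:hrs} and does not need monotone step sizes. Its only probabilistic
tool is linearity of expectation, so it covers sampling with and without
replacement at once. It also avoids two points at which the usual proof needs
extra care. First, under a random permutation, conditioning on the burn-in
changes the probability of drawing the replaced example. Second, the optimal
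$t_0$ need not be an integer between $1$ and~$n$.

Section~\ref{sec:tight}, which the upper bounds do not use, shows that the
dependence on $T$ and $n$ is the right one for each fixed $\beta c\le1$.

\subsection{Related work}

Uniform stability is due to Bousquet and Elisseeff~\cite{BE}. From Hardt, Recht
and Singer~\cite{HRS} we take the theorems, the coupling of two runs through
their indices, the use of expansive update rules, and the insight that early
steps should be controlled by the range of the loss. The proofs
of~\eqref{eq:hrs} and its variants that we know of all keep their burn-in
argument. Examples are the data-dependent bounds of Kuzborskij and
Lampert~\cite{KL}, the account in the survey of Wang and
Choromanska~\cite{WC}, and the recent bounds of Ma \emph{et al.}~\cite{Ma} for
homogeneous networks. Zhang \emph{et al.}~\cite{Zhang} state smaller non-convex
bounds, which we discuss in Section~\ref{sec:tight}.

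Fixing the indices and unrolling the distance between the iterates is also well
established. Feldman and Vondr\'ak~\cite{FV} treat several sampling schemes in
this way for convex losses. Nikolakakis, Karbasi and Kalogerias~\cite{NKK}
bound the generalization error of arbitrary data-independent schedules. They do
not assume a bounded loss, and their non-convex rate is $T^{\beta c}/n$.
Without its cap on each term, our Lemma~\ref{lem:hybrid} reduces to this
familiar unrolled bound.

Exchanging the components of a process one at a time is a classical device. It
appears as Lindeberg's replacement method~\cite{Lindeberg}, as the hybrid
argument in cryptography~\cite{GM}, and as ``Lady Windermere's fan'' in
numerical analysis~\cite{HNW}. Perturbation bounds for Markov chains~\cite{RS}
likewise add up one-step errors, and Zhu \emph{et al.}~\cite{Zhu} use them to
prove Wasserstein stability of SGM with a constant step size. What we add is to
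apply the exchange to the \emph{loss} and to cap each term before summing. We
have not seen this used to derive~\eqref{eq:hrs}.

\section{Stability of iterative algorithms}\label{sec:iterative}

Let $Z$ be a space of examples and $\Omega\subseteq\R^d$ a convex set of
models, and write $f(w;z)$ for the loss of $w\in\Omega$ on $z\in Z$. A
randomized algorithm $A$ maps a sample $S=(z_1,\dots,z_n)$ to a model $A(S)$.
Two samples are \emph{neighbors} if they agree in all positions but at most
one. We assume throughout that the expectations we write exist.

\begin{definition}
The \emph{uniform stability} of $A$ is
\[
\estab=\sup_{S,S',z}\E_A\big[f(A(S);z)-f(A(S');z)\big]\,,
\]
where $S,S'\in Z^n$ range over neighbors and $z$ ranges over $Z$.
\end{definition}

The reason to bound $\estab$ is the following standard fact~\cite{BE,HRS}. For
a distribution $\mathcal D$ on $Z$, put $R[w]=\E_{z\sim\mathcal D}f(w;z)$ and
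$R_S[w]=\frac1n\sum_i f(w;z_i)$.

\begin{theorem}
If $S\sim\mathcal D^n$, then
$\big|\E_{S,A}\big[R_S[A(S)]-R[A(S)]\big]\big|\le\estab$.
\end{theorem}

\begin{proof}
Draw a fresh $z\sim\mathcal D$, and let $S^{(i)}$ be $S$ with $z$ in
position~$i$. Exchanging $z$ and $z_i$ shows that
$\E f(A(S);z_i)=\E f(A(S^{(i)});z)$. The right side is within $\estab$ of
$\E f(A(S);z)=\E R[A(S)]$. Now average over~$i$.
\end{proof}

\subsection{Hybrids of update rules}

An \emph{iterative algorithm} has an update rule
$G_{t,z}\colon\Omega\to\Omega$ for each step $t$ and example~$z$. It draws a
starting point $w_0$ and indices $i_1,\dots,i_T$ without looking at the data,
computes $w_t=G_{t,z_{i_t}}(w_{t-1})$ for $t=1,\dots,T$, and returns~$w_T$. We
require only that
\begin{equation}\label{eq:uniform}
\P\{i_t=j\}=\frac1n\qquad\text{for every step $t$ and position $j$.}
\end{equation}
Both rules considered in~\cite{HRS} satisfy this: independent uniform indices,
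and cycling through one random permutation. So does reshuffling in every epoch.

\begin{definition}
A map $G$ is \emph{$\eta$-expansive} if $\|G(u)-G(v)\|\le\eta\|u-v\|$ for all
$u,v$ in its domain.
\end{definition}

\begin{lemma}[Hybrid bound]\label{lem:hybrid}
Let $L,\eta_t,\sigma_t\ge0$ and $\rho\in[0,\infty]$ be constants. Suppose that
every $G_{t,z}$ is $\eta_t$-expansive and that, for all $u,v\in\Omega$ and
$z,z'\in Z$,
\[
\|G_{t,z}(u)-G_{t,z'}(u)\|\le\sigma_t
\qquad\text{and}\qquad
|f(u;z)-f(v;z)|\le\min\{\rho,\,L\|u-v\|\}\,.
\]
Then
\[
\estab\le\frac1n\sum_{t=1}^T
\min\Big\{\rho,\;L\sigma_t\prod_{s=t+1}^T\eta_s\Big\}\,.
\]
\end{lemma}

\begin{proof}
Let $S$ and $S'$ agree outside position~$j$. Fix $w_0$ and the indices, and let
$G_t$ and $G_t'$ be the updates applied at step $t$ on $S$ and on $S'$. For
$0\le t\le T$, let $v_t$ be the output of the \emph{hybrid} run that reads $S'$
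for $t$ steps and $S$ afterwards:
\[
v_t=G_T\circ\dots\circ G_{t+1}\circ G_t'\circ\dots\circ G_1'(w_0)\,.
\]
Thus $v_0=A(S)$ and $v_T=A(S')$. The runs defining $v_{t-1}$ and $v_t$ apply
the same maps except at step~$t$. If $i_t\ne j$, then $G_t=G_t'$ and
$v_{t-1}=v_t$. If $i_t=j$, the two runs enter step $t$ at the same point and
leave it at most $\sigma_t$ apart, and each later step $s$ multiplies their
distance by at most~$\eta_s$. Hence, for every $z$,
\[
|f(v_0;z)-f(v_T;z)|
\le\sum_{t=1}^T|f(v_{t-1};z)-f(v_t;z)|
\le\sum_{t=1}^T\mathbf 1[i_t=j]\,
\min\Big\{\rho,\;L\sigma_t\prod_{s=t+1}^T\eta_s\Big\}\,.
\]
On the right only the indicators are random. Take expectations and
use~\eqref{eq:uniform}.
\end{proof}

\section{Stability of the stochastic gradient method}\label{sec:sgm}

Given deterministic step sizes $\alpha_t\ge0$, SGM is the iterative algorithm
with updates
\[
G_{t,z}(w)=\Pi\big(w-\alpha_t\nabla f(w;z)\big)\,.
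\]
For the plain method, $\Pi$ is the identity and the gradient steps are assumed
to stay in $\Omega$, as they do when $\Omega=\R^d$. For the projected method,
$\Omega$ is closed and $\Pi$ is the Euclidean projection onto it. In both cases
$\Pi$ is $1$-expansive. The results of this section hold for both methods and
for every sampling rule satisfying~\eqref{eq:uniform}.

\subsection{Proof idea: The effect of one step}

Changing the example at step $t$ moves the iterate by at most $2\alpha_tL$. The
three classes of losses differ in what the remaining steps do to this
displacement. With suitable step sizes it does not grow for convex losses, and
it shrinks for strongly convex ones. For non-convex losses and
$\alpha_t\le c/t$, it grows by a factor of at most $(T/t)^{\beta c}$. That
factor is large when $t$ is small, and there the minimum in
Lemma~\ref{lem:hybrid} selects the range of the loss instead.

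\subsection{Expansion of a gradient step}

\begin{definition}
A differentiable function $g$ on $\Omega$ is \emph{$L$-Lipschitz} if
$\|\nabla g(u)\|\le L$, is \emph{$\beta$-smooth} if
$\|\nabla g(u)-\nabla g(v)\|\le\beta\|u-v\|$, and is \emph{$\gamma$-strongly
convex} if
\[
g(u)\ge g(v)+\langle\nabla g(v),u-v\rangle+\tfrac\gamma2\|u-v\|^2\,,
\]
in each case for all $u,v\in\Omega$. Convexity is the case $\gamma=0$.
\end{definition}

\begin{lemma}\label{lem:expansive}
Let $f(\cdot\,;z)$ be $\beta$-smooth.
\begin{enumerate}
\item The update $G_{t,z}$ is $(1+\alpha_t\beta)$-expansive.
\item If $f(\cdot\,;z)$ is also $\gamma$-strongly convex, with
$0\le\gamma\le\beta$, then $G_{t,z}$ is $\eta$-expansive for
$\eta=\max\{|1-\alpha_t\gamma|,|1-\alpha_t\beta|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part is the triangle inequality:
\[
\|G_{t,z}(u)-G_{t,z}(v)\|
\le\|u-v\|+\alpha_t\|\nabla f(u;z)-\nabla f(v;z)\|
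\le(1+\alpha_t\beta)\|u-v\|\,.
\]
The second part is classical (see Polyak~\cite{Polyak}) and is proved in
Appendix~\ref{app:convex}. The non-convex theorem does not use it.
\end{proof}

If every $f(\cdot\,;z)$ is $L$-Lipschitz, then $|f(u;z)-f(v;z)|\le L\|u-v\|$
and
\[
\|G_{t,z}(u)-G_{t,z'}(u)\|
\le\alpha_t\|\nabla f(u;z)-\nabla f(u;z')\|\le2\alpha_tL\,.
\]
So when the updates at step $s$ are $\eta_s$-expansive,
Lemma~\ref{lem:hybrid} reads
\begin{equation}\label{eq:sum}
\estab\le\frac1n\sum_{t=1}^T
\min\Big\{\rho,\;2L^2\alpha_t\prod_{s=t+1}^T\eta_s\Big\}\,.
\end{equation}
Here $\rho=\infty$ is always allowed, and a finite $\rho$ is allowed if the
loss takes values in $[0,\rho]$.

\subsection{Convex losses}

\begin{theorem}\label{thm:convex}
Let every $f(\cdot\,;z)$ be convex, $L$-Lipschitz and $\beta$-smooth. If
$\alpha_t\le2/\beta$ for all $t$, then $T$ steps of SGM have
\[
\estab\le\frac{2L^2}{n}\sum_{t=1}^T\alpha_t\,.
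\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:expansive} with $\gamma=0$, we may take $\eta_s=1$
in~\eqref{eq:sum}.
\end{proof}

\subsection{Strongly convex losses}

\begin{theorem}\label{thm:sconvex}
Let every $f(\cdot\,;z)$ be $\gamma$-strongly convex, $L$-Lipschitz and
$\beta$-smooth on $\Omega$, where $0<\gamma\le\beta$. The following bounds hold
for any number of steps of SGM.
\begin{enumerate}
\item If $\alpha_t=\alpha\le1/\beta$, then $\estab\le\dfrac{2L^2}{\gamma n}$.
\item If $\alpha_t=1/(\gamma t)$ and the loss takes values in $[0,\rho]$, then
$\estab\le\dfrac{2L^2+\beta\rho}{\gamma n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:expansive} allows $\eta_s=1-\alpha_s\gamma$ whenever
$\alpha_s\le1/\beta$. In the first case, the sum in~\eqref{eq:sum} is therefore
at most $2L^2\alpha\sum_{t=1}^T(1-\alpha\gamma)^{T-t}\le2L^2/\gamma$.

In the second case, the terms with $t\le\beta/\gamma$ total at most
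$\beta\rho/\gamma$. For $t>\beta/\gamma$ the product is
$\prod_{s=t+1}^T(1-1/s)=t/T$. Each of these terms is thus at most
$2L^2/(\gamma T)$, and there are at most $T$ of them.
\end{proof}

\subsection{Non-convex losses}

We come to the main theorem, which implies~\eqref{eq:hrs}.

\begin{theorem}\label{thm:nonconvex}
Let every $f(\cdot\,;z)$ be $L$-Lipschitz and $\beta$-smooth, with values in
$[0,1]$. If $\alpha_t\le c/t$ for all $t$, where $\beta,c>0$, then $T$ steps of
SGM have
\[
\estab\le\frac{1+1/(\beta c)}{n}\,(2cL^2)^{\frac1{\beta c+1}}\,
T^{\frac{\beta c}{\beta c+1}}\,.
\]
\end{theorem}

\begin{proof}
Write $q=\beta c$ and $m=(2cL^2T^q)^{1/(q+1)}$, so that the claimed bound is
$(1+1/q)\,m/n$. Use~\eqref{eq:sum} with $\rho=1$ and
$\eta_s=1+\alpha_s\beta\le e^{q/s}$. Since $\sum_{s=t+1}^T1/s\le\log(T/t)$,
\[
2L^2\alpha_t\prod_{s=t+1}^T\eta_s
\le\frac{2cL^2}{t}\Big(\frac Tt\Big)^{q}=\Big(\frac mt\Big)^{q+1}.
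\]
The function $x\mapsto\min\{1,(m/x)^{q+1}\}$ is non-increasing, so
\[
n\,\estab\le\sum_{t=1}^T\min\Big\{1,\Big(\frac mt\Big)^{q+1}\Big\}
\le\int_0^\infty\min\Big\{1,\Big(\frac mx\Big)^{q+1}\Big\}\,dx
=m+\frac mq\,.\qedhere
\]
\end{proof}

\section{Tightness of the non-convex rate}\label{sec:tight}

The proof above allows each of roughly the first $m$ steps to change the loss
by a constant. This can really happen when SGM starts at a local maximum. Take
$\Omega=Z=\R$ and
\[
f(w;z)=\tfrac12\big(1+\cos(w-z)\big)\,,
\]
which satisfies the hypotheses of Theorem~\ref{thm:nonconvex} with
$L=\beta=\frac12$.

\begin{proposition}\label{prop:tight}
Run SGM on this loss from $w_0=0$ with $\alpha_t=c/t$, where
$q=\beta c\in(0,1]$. With independent uniform indices, or with a random
permutation,
\[
\estab\ge\frac1{14}\min\Big\{1,\frac kn\Big\}\,,
\qquad\text{where }k=\big\lfloor(qT^q/2)^{1/(q+1)}\big\rfloor\,.
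\]
\end{proposition}

\begin{proof}
Let $S=(0,\dots,0)$ and $S'=(-\pi/2,0,\dots,0)$. Then $A(S)=0$. The iterates
$w_t$ on $S'$ are updated by $w\mapsto w+\frac qt\cos w$ if $i_t=1$ and by
$w\mapsto w+\frac qt\sin w$ otherwise. Both maps are non-decreasing, send
$[0,\pi]$ into itself, and are at least $w+\frac qt\sin w$ on $[0,\pi/4]$. In
particular, once the iterates enter $[\pi/4,\pi]$ they stay there.

Let $\tau$ be the first step with $i_\tau=1$, and suppose that $\tau\le k$.
Note that $k\le T$ and $w_\tau=q/\tau$. We claim that $w_T\ge\pi/4$. If not,
all iterates lie in $[0,\pi/4)$. There $h(w)=\tan(w/2)$ is increasing and
convex with $h'(w)\sin w=h(w)$, so
\[
h(w_t)\ge h(w_{t-1})+h'(w_{t-1})\,\frac qt\sin w_{t-1}
=\Big(1+\frac qt\Big)h(w_{t-1})\ge\Big(\frac{t+1}t\Big)^q h(w_{t-1})\,.
\]
Starting from $h(w_\tau)\ge q/(2\tau)$, we reach the contradiction
\[
h(w_T)\ge\frac q{2\tau}\Big(\frac{T+1}{\tau+1}\Big)^q
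\ge\frac{qT^q}{4\tau^{q+1}}\ge\frac12>h(\pi/4)\,.
\]

The difference $f(A(S);0)-f(A(S');0)=\frac12(1-\cos w_T)$ is always
nonnegative, and by the claim it exceeds $1/7$ when $\tau\le k$. This event has
probability $\min\{1,k/n\}$ under a random permutation. With independent
indices its probability is $1-(1-1/n)^k\ge\frac12\min\{1,k/n\}$.
\end{proof}

For fixed $q\le1$ and large $T$, the worst-case stability is therefore of order
$\min\{1,T^{q/(q+1)}/n\}$. The arXiv version of~\cite{Zhang} states upper
bounds of order $T^q/n^{1+q}$ for $T>n$ under a random permutation, and the
same with a factor $\log n$ under independent sampling. At $T=2n$ these are
$O(\log n/n)$, whereas Proposition~\ref{prop:tight} gives a lower bound of
order $n^{-1/(q+1)}$. Those bounds thus cannot hold for all smooth Lipschitz
losses, and they do not supersede~\eqref{eq:hrs}.

\section{Further questions}

\paragraph{Data-dependent bounds.}
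Lemma~\ref{lem:hybrid} uses worst-case values of $\rho$, $\sigma_t$
and~$\eta_t$. Can the bounds of~\cite{KL}, which involve the risk and the
curvature at the starting point, be derived as briefly? One would have to
control these quantities along the hybrid runs.

\paragraph{Adaptive sampling.}
All hybrids share one sequence of indices, which is possible because the
indices do not depend on the data. It would be useful to have a similar
argument for rules that choose examples according to their current loss.

\appendix

\section{Gradient steps on convex functions}\label{app:convex}

\begin{proof}[Proof of Lemma~\ref{lem:expansive}, second part]
Write $g=f(\cdot\,;z)$ and $\alpha=\alpha_t$. The component of $\alpha\nabla g$
orthogonal to the affine hull of $\Omega$ is zero for the plain method, and it
does not affect the projection for the projected one. We may therefore work
inside the affine hull and assume that $\Omega$ has interior points. These are
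dense in $\Omega$, and $\Pi$ is $1$-expansive. By continuity it suffices to
show, for interior points $u$ and $v$, that
\begin{equation}\label{eq:contract}
\big\|u-v-\alpha\big(\nabla g(u)-\nabla g(v)\big)\big\|\le\eta\|u-v\|\,.
\end{equation}

Suppose first that $g$ is twice continuously differentiable near the segment
from $u$ to~$v$. Its Hessian is symmetric with eigenvalues in $[\gamma,\beta]$,
so $I-\alpha\nabla^2g$ has operator norm at most~$\eta$. Integrating along the
segment gives~\eqref{eq:contract}.

In general, let $g_r$ be the convolution of $g$ with a smooth probability
density supported in the ball of radius $r$ about the origin. For small $r$,
the function $g_r$ is defined and infinitely differentiable near the segment.
As an average of translates of $g$, it is $\beta$-smooth and $\gamma$-strongly
convex there, so it satisfies~\eqref{eq:contract}. Since
$\|\nabla g_r-\nabla g\|\le\beta r$ at $u$ and $v$, letting $r\to0$
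proves~\eqref{eq:contract} for~$g$.
\end{proof}

\end{document}
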